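\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ind}[1]{\mathrm{I}\{#1\}}
\newcommand{\tb}{\bar\tau}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bH}{\bm H}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\PP}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Beyond a single hierarchy: sharp uniform asymptotics for win statistics with composite survival endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A win statistic depends on a priority order, a restriction time, and the margins that define ties. Large-sample theory under censoring usually fixes this comparison rule in advance. We establish asymptotic linearity simultaneously over all rules for an augmented form of conditional tie weighting. The event-time model may be misspecified, and the number $Q$ of components may grow with the sample size $n$. When $k$ margins are chosen freely, put $D=Q+k\log k$. With known censoring, the minimax simultaneous estimation error has order $\sqrt{D/n}$, and the minimax remainder of the linear expansion has order $\sqrt{QD}/n$. The lower bounds apply to every estimator and every choice of influence function. A root-$n$ linear expansion over all rules is therefore attainable if and only if $QD=o(n)$, and simultaneous confidence bands of vanishing width are attainable if and only if $D=o(n)$. Under standard nuisance conditions, both thresholds are also reached with an estimated censoring distribution. For fixed $Q$, we obtain functional central limit theorems for the win ratio, net benefit, and win odds.
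\end{abstract}

\section{Introduction}

Many clinical trials record several events of unequal importance and summarize them by comparing treated and control patients in pairs (Buyse, 2010; Pocock et al., 2012). The resulting win ratio, net benefit, and win odds are defined only after three choices have been made. The components must be ranked, a time horizon must be set (Mao, 2024), and a margin must specify when two event times count as tied. We call these choices a \emph{comparison rule}. A protocol names one primary rule, but patients, clinicians, and regulators may reasonably prefer others.

The HF-ACTION trial illustrates the issue. Fang and Li (2026a) ranked death above hospitalization and displayed the win statistics over restriction times from one to four years, with pointwise confidence intervals. Such intervals do not support a statement about the whole curve, or about a horizon selected after viewing it. The difficulty grows in a benefit--risk assessment with many types of adverse event, where $Q$ components admit $Q!$ orders and each order admits a continuum of margins.

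For one fixed rule, censoring is now well understood. Cui et al.\ (2025) used inverse probability of censoring weighting. Fang and Li (2026a) introduced conditional tie weighting (CTW), and their Theorem 3.1 gives asymptotic linearity and normality of CTW when the censoring and event-time models are both correct and estimated at the root-$n$ rate. Fang and Li (2026b) and Li (2026) then obtained doubly robust and efficient estimators for a prespecified rule. For several rules, the closest work is by Li, Fan and Yang (2026), who construct a lower confidence bound for the smallest net benefit over prespecified hierarchies and thresholds. To our knowledge, it has not been determined when the linear expansion holds for all rules at once, or how accurate it can be.

We answer both questions. Let $k$ be the number of freely chosen margins and $D=Q+k\log k$. Theorem~\ref{thm:main} gives an expansion of the form obtained by Fang and Li (2026a), uniformly over all orders, horizons, and margins. It does not need a correct event-time model, and it bounds the second-order term by a multiple of $\sqrt{QD}/n$. Theorem~\ref{thm:band} gives simultaneous confidence bands whenever $D=o(n)$. Theorem~\ref{thm:lower} shows that no estimator improves these rates. The resulting necessary and sufficient conditions are as follows.
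\begin{center}
\begin{tabular}{lcc}
\hline
 & Zero margins & All margins free\\
\hline
Uniform root-$n$ linear expansion & $Q^2=o(n)$ & $Q^2\log Q=o(n)$\\
Simultaneous bands of vanishing width & $Q=o(n)$ & $Q\log Q=o(n)$\\
\hline
\end{tabular}
\end{center}

The second-order rate needs a new argument. General bounds for degenerate U-processes in terms of the Vapnik--Chervonenkis (VC) dimension give $D/n$ (see Cl\'emen\c con, Lugosi and Vayatis, 2008), which is too large when many margins are free. We use the fact that the sets of \emph{tied} pairs form a simpler class than the sets of winning pairs, and apply it recursively along the hierarchy. The matching lower bound uses a coupling in which one data set is a valid sample from each of two independently chosen distributions.

\section{Tie weighting for a family of restricted win statistics}

\subsection{Comparison rules and restricted win estimands}

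Arm $a\in\{0,1\}$ contains $n_a$ individuals, and $n=n_1+n_0$. An individual has treatment indicator $A$ and full data $X=(\bm Z,\bm T)$, where $\bm Z$ contains baseline covariates and $\bm T\in(0,\infty]^Q$ contains the event times. An event prevented by death has time $\infty$. Let $\tb$ be the longest horizon of interest, and let $F_a$ be the arm-$a$ law of $Y=(T_q\wedge\tb)_{q\le Q}$ on $\mathcal Y=[0,\tb]^Q$. Event times need not be continuous.

Fix $0\le k\le Q$. A rule $r=(\sigma,\tau,\bm e)$ consists of a permutation $\sigma$ of the components, a horizon $\tau\in(0,\tb]$, and margins $e_q\ge0$, with $e_q=0$ for $q>k$. Let $\mathcal R$ be the set of all rules. For $y,y'\in\mathcal Y$, put
\[
s_q(y,y')=\operatorname{sign}(y_q-y'_q)\,\Ind{|y_q\wedge\tau-y'_q\wedge\tau|>e_q}.
\]
The win function $W_r(y,y')$ is one if the first nonzero term of $s_{\sigma(1)},\dots,s_{\sigma(Q)}$ is $+1$, and is zero otherwise. For finite signed measures on $\mathcal Y$, write
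\[
\langle\mu,\mu'\rangle_r=\iint W_r(y,y')\,d\mu(y)\,d\mu'(y'),\qquad
\bH_r(\mu,\mu')=\bigl(\langle\mu,\mu'\rangle_r,\ \langle\mu',\mu\rangle_r\bigr)^\top .
\]
The win and loss probabilities are $\bpi(r)=\{\pi_t(r),\pi_c(r)\}^\top=\bH_r(F_1,F_0)$. They determine $\mathrm{WR}=\pi_t/\pi_c$, $\mathrm{NB}=\pi_t-\pi_c$, and $\mathrm{WO}=(1+\mathrm{NB})/(1-\mathrm{NB})$. Throughout,
\[
D=Q+k\log k,\qquad 0\log0=0 .
\]

\subsection{Censoring and conditional tie weighting}

The history at time $u$ consists of $\bm Z$ and the pairs $(T_q\wedge u,\Ind{T_q\le u})$. We observe a censoring time $C$, truncated at $\tb$, and the history at $C$. Call this record $O$, and let $G_a(u\mid X)=\Pr(C\ge u\mid X,A=a)$.

CTW is defined for continuous event times, zero margins, and $C\perp\bm T\mid(A,\bm Z)$. Number the components in priority order. Let $\mathcal S_{q,a}(u,t\mid\bm z)$ be the arm-$a$ conditional probability that $T_1,\dots,T_{q-1}>u$ and $T_q>t$, and let $\mathcal H_{q,a}=-\partial\mathcal S_{q,a}/\partial t$. Suppose treated individual $i$ is seen to beat control $j$ on component $q$ at time $t<\tau$, and neither has an observed higher priority event by $\tau$. This comparison receives the weight
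\begin{equation}\label{eq:ctw}
\frac{1}{G_1(t\mid\bm Z_i)G_0(t\mid\bm Z_j)}\,
\frac{\mathcal S_{q,1}(\tau,t\mid\bm Z_i)}{\mathcal S_{q,1}(C_i\wedge\tau,t\mid\bm Z_i)}\,
\frac{\mathcal H_{q,0}(\tau,t\mid\bm Z_j)}{\mathcal H_{q,0}(C_j\wedge\tau,t\mid\bm Z_j)} .
\end{equation}
The CTW estimator of $\pi_t$ sums the fitted weights over $q$ and averages over pairs. Losses are treated symmetrically. These weights change with the rule, so we work mainly with a version that does not.

\subsection{Weights that do not depend on the rule}

A working event model $M$ assigns to the history at each time $u$ a sub-probability measure $M_u$ on $\mathcal Y$, with $M_{\tb}=\delta_Y$. A working censoring model $\wt G(u\mid X)$ is positive, left-continuous and nonincreasing, equals one at $u=0$, and depends only on the history before $u$. We represent an individual by the signed measure
\begin{equation}\label{eq:nu}
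\nu(\wt G,M)=\frac{M_C}{\wt G(C)}-\int_{[0,C)}M_u\,d(1/\wt G)(u).
\end{equation}
For a left-continuous function $f$, the measure $df$ gives mass $f(t)-f(s)$ to $[s,t)$. If death ends observation, we set $M_u=\delta_Y$ from death onward, and \eqref{eq:nu} then does not involve censoring after death.

With $\wt G\equiv1$, the pair contribution $\langle\nu_i,\nu_j\rangle_r$ is the modeled probability of a win given both observed histories. This is tie weighting applied to the entire history. In general, \eqref{eq:nu} is the augmented inverse weighting transform of Robins and Rotnitzky (1992), used for multivariate survival by van der Laan, Hubbard and Robins (2002). Apart from conventions at jump times, $\langle\nu_i,\nu_j\rangle_r$ is the augmented pair score of Fang and Li (2026b). Our contribution is the uniform theory for this known construction.

We use cross-fitting (Chernozhukov et al., 2018). Take $n_a$ even for convenience, split each arm into halves, and evaluate $\wh\nu_i=\nu(\wh G,\wh M)(O_i)$ with models fitted on the other half of the same arm. The estimator is
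\begin{equation}\label{eq:est}
\wh F_a=\frac1{n_a}\sum_{i:A_i=a}\wh\nu_i,\qquad \wh\bpi(r)=\bH_r(\wh F_1,\wh F_0).
\end{equation}

\section{Asymptotic properties}

Let $\|\mu\|$ be the total variation norm, and put
\[
\|\mu\|_*=\sup_{r,y}\max\{|\langle\mu,\delta_y\rangle_r|,|\langle\delta_y,\mu\rangle_r|\}\le\|\mu\|.
\]
Each set tested by $\|\cdot\|_*$ is a disjoint union of at most $Q$ boxes. For fixed $Q$, uniform convergence of distribution functions therefore implies convergence in $\|\cdot\|_*$. We write $P_a$ for expectation over a new arm-$a$ individual with the fitted models held fixed, and $\PP_a^{\rm tr}$ for the average over a training half. The laws, $Q$, and $k$ may depend on $n$. The following conditions apply to each arm and each half.

\begin{enumerate}
\item[(A1)] The arms are independent i.i.d.\ samples, and $n_1/n\to\rho\in(0,1)$.
\item[(A2)] $G_a(u\mid X)$ depends only on the history before $u$. For a constant $g>0$, $G_a(\tb\mid X)\ge g$ and $\wh G(\tb\mid X)\ge g/2$.
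\item[(A3)] There is a nonrandom map $\nu_a^*(o)$ with $\|\nu_a^*\|\le4/g$ such that $P_a\|\wh\nu-\nu_a^*\|_*^2=O_p(\epsilon_n^2)$, where $0<\epsilon_n\le1$ and $\epsilon_n\to0$.
\item[(A4)] There is a mean-zero signed measure $\gamma_a(O)$ with $P_a\|\gamma_a\|^2=O(1)$ such that
$\|P_a\wh\nu-F_a-\PP_a^{\rm tr}\gamma_a\|_*=o_p(n^{-1/2})$.
\end{enumerate}

Condition (A2) includes covariate-dependent censoring and places no lower bound on event probabilities or densities. Condition (A3) asks the fitted models to converge, possibly to incorrect limits. Condition (A4) describes the first-order effect of fitting them. Proposition~\ref{prop:nuis} gives sufficient conditions for both. Define
\[
\phi_a=\nu_a^*-P_a\nu_a^*+\gamma_a,\qquad
\bpsi_{1,r}=\bH_r(\phi_1,F_0),\qquad \bpsi_{0,r}=\bH_r(F_1,\phi_0).
\]
Each $\bpsi_{a,r}$ is a Hoeffding projection plus a nuisance correction. The remainder of the linear expansion is
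\begin{equation}\label{eq:rem}
\Rem(r)=\wh\bpi(r)-\bpi(r)-\sum_{a=0}^1\frac1{n_a}\sum_{i:A_i=a}\bpsi_{a,r}(O_i).
\end{equation}

\begin{theorem}\label{thm:main}
(i) Under (A1)--(A4),
\[
\sup_{r\in\mathcal R}|\Rem(r)|=O_p\Bigl(\frac{\sqrt{QD}}{n}+\epsilon_n\sqrt{\frac{D\log(e/\epsilon_n)}{n}}\Bigr)+o_p(n^{-1/2}).
\]
In particular, if $QD=o(n)$ and $D\epsilon_n^2\log(e/\epsilon_n)\to0$, then uniformly over $\mathcal R$,
\[
\sqrt n\{\wh\bpi(r)-\bpi(r)\}=\frac{\sqrt n}{n_1}\sum_{i:A_i=1}\bpsi_{1,r}(O_i)+\frac{\sqrt n}{n_0}\sum_{j:A_j=0}\bpsi_{0,r}(O_j)+o_p(1).
\]
(ii) Suppose the arms are independent i.i.d.\ samples, (A2) holds, and \eqref{eq:est} uses the true $G_a$ and any fixed working event models. Take $\nu_a^*=\wh\nu$ and $\gamma_a=0$, and let $m=\min(n_1,n_0)$. There is a universal constant $K$ such that
\[
\E\sup_{r\in\mathcal R}|\Rem(r)|\le K\frac{\sqrt{QD}}{g\sqrt{n_1n_0}},
\qquad\text{and, if }D\le mg,\qquad
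\E\sup_{r\in\mathcal R}|\wh\bpi(r)-\bpi(r)|\le K\sqrt{\frac{D}{mg}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $Q$, any $\epsilon_n\to0$ suffices. In general, $QD=o(n)$ implies $D=o(\sqrt{n\log n})$, so the rate $\epsilon_n=n^{-1/4}/\log n$ suffices throughout this range.

We next verify the nuisance conditions, omitting the arm index. Write $v(\cdot)$ for variation in $u\in[0,\tb]$, computed with $\|\cdot\|$ for paths of measures, which we take to be right-continuous. For example, $v(M)$ is bounded if predictions are updated a bounded number of times. Let $M^\circ_u$ be the true conditional law of $Y$ given the history at $u$. Let $\mathbb D$ be the uniform closure of the bounded functions $J(u,x)$ with $\sup_xv\{J(\cdot,x)\}<\infty$.

\begin{proposition}\label{prop:nuis}
Assume (A1) and (A2). Suppose there are nonrandom working models $G^*\ge g/2$ and $M^*$, with $Pv(M^*)^2=O(1)$, such that for some $\epsilon_n\to0$,
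\[
\|\wh G-G^*\|_\infty=O_p(\epsilon_n),\qquad P\sup_u\|\wh M_u-M_u^*\|_*^2=O_p(\epsilon_n^2).
\]
Then (A3) holds with $\nu^*=\nu(G^*,M^*)$. Condition (A4) holds in either of the following cases.

(a) Correct censoring model. Here $G^*=G$, $M^*$ is arbitrary, and $Pv(\wh M)=O_p(1)$. The process $\sqrt n(\wh G-G)$ is asymptotically tight in $\mathbb D$, and $\|\wh G-G-\PP^{\rm tr}\kappa\|_\infty=o_p(n^{-1/2})$ for a mean-zero $\kappa$ with $P\|\kappa\|_\infty^2=O(1)$. The correction is $\gamma(o)=-P\int_{(0,\tb]}\{\kappa(o)/G\}\,dM^*$.

(b) Correct event model. Here $M^*=M^\circ$ and $\epsilon_n\{Pv(G/\wh G-G/G^*)^2\}^{1/2}=o_p(n^{-1/2})$. If $G^*=G$, nothing more is needed and $\gamma=0$. Otherwise assume
\[
P\sup_u\|\wh M_u-M_u^\circ-\PP^{\rm tr}\lambda_u\|_*=o_p(n^{-1/2}),
\]
where $\lambda_u(o;X)$ has mean zero in $o$, and $\sup_u\|\lambda_u(O;X)\|$ has bounded second moment for independent $O$ and $X$. The correction is $\gamma(o)=-P\int_{[0,\tb)}\lambda_u(o;X)\,d(G/G^*)$.
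\end{proposition}

The requirements on $\wh G$ in (a) are the usual large-sample properties of the Kaplan--Meier estimator and of a correct Cox model with bounded covariates (Andersen and Gill, 1982). Case (b) covers two consistent fits with a product rate. It also covers full-history tie weighting with no censoring model, $\wh G\equiv1$.

\begin{corollary}\label{cor:clt}
Assume (A1)--(A4), with $Q$, $k$, the laws, and $\phi_a$ fixed. Then $\sqrt n(\wh\bpi-\bpi)$ converges weakly in $\ell^\infty(\mathcal R)^2$ to a tight centered Gaussian process $\mathbb G$ with covariance
\[
\bm\Omega(r,r')=\rho^{-1}P_1\bpsi_{1,r}\bpsi_{1,r'}^\top+(1-\rho)^{-1}P_0\bpsi_{0,r}\bpsi_{0,r'}^\top .
\]
On any set of rules where $\pi_t$ and $\pi_c$ are bounded away from zero, the corresponding limits for $\log\mathrm{WR}$, $\mathrm{NB}$, and $\log\mathrm{WO}$ are $(1/\pi_t,-1/\pi_c)\mathbb G$, $(1,-1)\mathbb G$, and $2(1-\mathrm{NB}^2)^{-1}(1,-1)\mathbb G$.
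\end{corollary}

When $Q$ is fixed and both models are correct, the original weights \eqref{eq:ctw} also admit a uniform expansion.

\begin{proposition}\label{prop:ctw}
Assume (A1) and the setting of \eqref{eq:ctw}, with $Q$ and the laws fixed. Let $\vartheta$ collect $G_a$, $\mathcal S_{q,a}$ and $\mathcal H_{q,a}$, $q\ge2$, for all orders. Suppose these functions are bounded away from zero and continuous in time on $0\le t\le u\le\tb$. Suppose that, in supremum norm, $\sqrt n(\wh\vartheta-\vartheta)$ is asymptotically linear and has a tight weak limit with paths continuous in time. Then the linear expansion of the CTW estimator in Theorem 3.1 of Fang and Li (2026a) holds uniformly in $(\sigma,\tau)$.
\end{proposition}

For simultaneous inference, let $\wh\gamma_i$ estimate $\gamma_{A_i}(O_i)$ and put $\wh\phi_i=\wh\nu_i-\wh F_{A_i}+\wh\gamma_i$. Set $\wh\bpsi_{i,r}=\bH_r(\wh\phi_i,\wh F_0)$ for treated individuals and $\wh\bpsi_{i,r}=\bH_r(\wh F_1,\wh\phi_i)$ for controls. Fix $\bm c\in\mathbb R^2$. With independent standard normal multipliers $\xi_i$, define
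\[
S_n=\sqrt n\sup_r|\bm c^\top\{\wh\bpi(r)-\bpi(r)\}|,\qquad
S_n^*=\sqrt n\sup_r\Bigl|\sum_i\frac{\xi_i}{n_{A_i}}\bm c^\top\wh\bpsi_{i,r}\Bigr|.
\]
For $\alpha\in(0,1)$, let $\wh z$ be the $(1-\alpha)$ quantile of $S_n^*$ given the data.

\begin{theorem}\label{thm:band}
Assume (A1)--(A4) and $D=o(n)$. Suppose $\|\gamma_a\|$ is uniformly bounded, $n^{-1}\sum_i\|\wh\gamma_i\|^2=O_p(1)$, and $n^{-1}\sum_i\|\wh\gamma_i-\gamma_{A_i}(O_i)\|_*^2=o_p(1)$. Then $\wh z=O_p(\sqrt D)$ and, for every $\eta>0$,
\[
\liminf_n\Pr(S_n\le\wh z+\eta\sqrt D)\ \ge\ 1-\alpha\ \ge\ \limsup_n\Pr(S_n\le\wh z-\eta\sqrt D).
\]
If also the setting of Corollary~\ref{cor:clt} holds and $\bm c^\top\mathbb G$ is not identically zero, then $\Pr(S_n\le\wh z)\to1-\alpha$.
\end{theorem}

Taking $\bm c=(1,-1)^\top$ gives the simultaneous band $\wh{\mathrm{NB}}(r)\pm(\wh z+\eta\sqrt D)/\sqrt n$. A monotone transformation gives a band for the win odds. Both remain valid at any rule chosen from the data.

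\section{Optimality}

Let $0<g\le1$. Let $\mathcal P$ be the model with no covariates, arbitrary event-time laws, and independent censoring with the following known law: $C=\tb$ with probability $1/\lfloor1/g\rfloor$, and $C=\tb/4$ otherwise. Theorem~\ref{thm:main}(ii) applies throughout $\mathcal P$, and lower bounds for $\mathcal P$ hold in every larger model.

\begin{theorem}\label{thm:lower}
Let $Q\ge6$, $0\le k\le Q$, and $n_1=n_0=m\ge2$. Let $\wh\bpi$ be any estimator. Let $\bpsi_{a,r}$ be any mean-zero functions, which may depend on $m$ and on the true law, and define $\Rem$ by \eqref{eq:rem}. There is a universal constant $c>0$ for which the following hold.

(i) $\displaystyle\sup_{\mathcal P}\E\sup_r|\wh\bpi(r)-\bpi(r)|\ge c\min\bigl\{1,\sqrt{D/(mg)}\bigr\}$.

(ii) If $D\log m\le mg$, then $\displaystyle\sup_{\mathcal P}\E\sup_r|\Rem(r)|\ge c\sqrt{QD}/(mg)$.

(iii) Let $m\to\infty$ with $g$ fixed, and suppose the $\bpsi_{a,r}$ have uniformly bounded second moments. If $QD/m\not\to0$, there is a sequence of laws in $\mathcal P$ along which $\sqrt m\sup_r|\Rem(r)|$ does not tend to zero in probability.
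\end{theorem}

Parts (i) and (ii) match Theorem~\ref{thm:main}(ii) in $Q$, $k$, $m$, and $g$. Part (iii) shows that $QD=o(n)$ is necessary for the uniform expansion. Since estimates can be truncated to $[0,1]$, part (i) shows that bands valid over $\mathcal P$ cannot have vanishing width unless $D=o(n)$.

\section{Discussion}

Freedom in the comparison rule has different costs at first and second order. Simultaneous estimation is governed by $D$, while the accuracy of the linear expansion is governed by $\sqrt{QD}$. The difference arises because a pair descends the hierarchy only through ties, and whether it is tied on a set of components does not depend on their order. In the worst case, censoring replaces $n$ by $ng$ in both rates.

Several limitations remain. The thresholds are worst-case statements, and we have not studied finite-sample coverage numerically. The results for growing $Q$, free margins, and misspecified event models concern \eqref{eq:est}; for the original CTW weights we prove only Proposition~\ref{prop:ctw}. We do not claim that \eqref{eq:est} has smaller variance than CTW under a correct event model. We use the two-sample formulation of Fang and Li (2026a), and so omit the adjustment for covariate balance across arms made by Fang and Li (2026b) and Li (2026). Finally, optimizing over lexicographic orders is computationally hard in general (Schmitt and Martignon, 2006). Our upper bounds and bands apply unchanged to any prespecified subfamily of rules.

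\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Stat. Med.} 29, 3245--3257.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. \emph{Stochastic Process. Appl.} 126, 3632--3651.

Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Cl\'emen\c con, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.} 36, 844--874.

Cui, Y. et al.\ (2025). An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. Preprint.

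Fang, X. and Li, F. (2026a). Making censored pairs count: conditional tie weighting for win statistics with composite survival endpoints. arXiv:2605.26507. Numbering refers to the May 2026 version.

Fang, X. and Li, F. (2026b). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Li, K., Fan, X. and Yang, L. (2026). Worst-case win ratios under partially specified outcome hierarchies. arXiv:2608.29857.

Li, Z. (2026). Semiparametric inference for marginal win odds with censored time-to-event outcomes. arXiv:2611.14785.

Mao, L. (2024). Defining estimand for the win ratio: separate the true effect from censoring. \emph{Clin. Trials} 21, 584--594.

Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{Eur. Heart J.} 33, 176--182.

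Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.

Schmitt, M. and Martignon, L. (2006). On the complexity of learning lexicographic strategies. \emph{J. Mach. Learn. Res.} 7, 55--83.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Laan, M. J., Hubbard, A. E. and Robins, J. M. (2002). Locally efficient estimation of a multivariate survival function in longitudinal studies. \emph{J. Amer. Statist. Assoc.} 97, 494--507.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\renewcommand{\thesection}{A\arabic{section}}

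\section{Censoring identities and proof of Proposition~\ref{prop:nuis}}

\begin{lemma}\label{lem:id}
We have $\|\nu(\wt G,M)\|\le2/\wt G(C)$, and $\E\|\nu(G,M)\|^2\le8/g$ under (A2). Moreover,
\begin{equation}\label{eq:id}
\E\{\nu(\wt G,M)\mid X\}-\delta_Y=\int_{[0,\tb)}(\delta_Y-M_u)\,d(G/\wt G)(u)=\int_{(0,\tb]}(G/\wt G-1)\,dM,
\end{equation}
where the last equality assumes $v(M)<\infty$.
\end{lemma}

\begin{proof}
The first bound is immediate. The second follows from
\[
\E\{G(C)^{-2}\mid X\}\le\int_{[0,\tb)}d(1/G)+1/G(\tb)\le2/g.
\]
Given $X$, the law of $C$ is $-dG$ on $[0,\tb)$ plus an atom $G(\tb)$ at $\tb$. Thus
\[
\E(\nu\mid X)=\frac{G(\tb)}{\wt G(\tb)}\delta_Y-\int_{[0,\tb)}M_u\Bigl\{\frac{dG(u)}{\wt G(u)}+G(u+)\,d(1/\wt G)(u)\Bigr\}.
\]
The expression in braces is $d(G/\wt G)$, and $(G/\wt G)(0)=1$. This gives the first equality in \eqref{eq:id}. The second follows from $\delta_Y-M_u=\int_{(u,\tb]}dM$ and Fubini's theorem.
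\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nuis}]
Fubini's theorem also gives $\nu(\wt G,M^*)=M^*_0+\int_{(0,C]}dM^*/\wt G$. Hence
\[
\|\wh\nu-\nu^*\|_*\le(4/g)\sup_u\|\wh M_u-M^*_u\|_*+(4/g^2)\|\wh G-G^*\|_\infty v(M^*),
\]
which proves (A3).

(a) Put $J_n=\sqrt n(G/\wh G-1)$. Uniformly, $J_n=-\sqrt n(\wh G-G)/G+o_p(1)$. By \eqref{eq:id}, $\sqrt n(P\wh\nu-F)=P\int J_n\,d\wh M$. Fix $\eta>0$. By tightness, for large $n$ and with probability at least $1-\eta$, $J_n$ is uniformly within $\eta$ of a function $J$ with $|J|+v(J)\le K_\eta$. On this event, integration by parts gives
\[
\Bigl\|P\int J_n\,d(\wh M-M^*)\Bigr\|_*\le\eta P\{v(\wh M)+v(M^*)\}+2K_\eta P\sup_u\|\wh M_u-M_u^*\|_* .
\]
The left side is therefore $o_p(1)$. Substituting the linear expansion of $\wh G$ into $P\int J_n\,dM^*$ proves (A4), with $\|\gamma(o)\|\le\|\kappa(o)\|_\infty Pv(M^*)/g$.

(b) Given the training data, $u\mapsto(G/\wh G)(u+)$ is adapted to the history and has variation at most $4/g$. Optional projection in \eqref{eq:id} yields
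\[
P\wh\nu-F=P\int_{[0,\tb)}(M^\circ_u-\wh M_u)\,d(G/\wh G)(u).
\]
By the Cauchy--Schwarz inequality, replacing $\wh G$ by $G^*$ costs $o_p(n^{-1/2})$ in $\|\cdot\|_*$. The resulting integral is zero if $G^*=G$. Otherwise substitute the expansion of $\wh M$ and use $v(G/G^*)\le4/g$.
\end{proof}

\section{Maximal inequalities for hierarchical comparisons}

In this section $K$ denotes a universal constant that may change between lines. We use the following standard facts (van der Vaart and Wellner, 1996, Sections 2.2, 2.3, 2.6 and A.2).
\begin{itemize}
\item A class of sets of VC dimension at most $V\ge1$ has at most $(eN/V)^V$ traces on $N\ge V$ points. For every probability measure $\mu$, its covering numbers satisfy
\begin{equation}\label{eq:ent}
\log\mathcal N\{\eta,L_2(\mu)\}\le KV\log(e/\eta),\qquad0<\eta\le1.
\end{equation}
\item The oscillation of a process with sub-Gaussian increments is bounded in $L_2$ by $K\int\sqrt{\log\mathcal N}$. For sub-exponential increments the bound is $K\int\log\mathcal N$.
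\item An $L$-Lipschitz function $f$ of a standard normal vector satisfies $\|f-\E f\|_p\le KL\sqrt p$ for $p\ge1$.
\item The first two moments of the supremum of a centered sum of independent processes are at most $K$ times those of the sum with independent normal multipliers (symmetrization).
\end{itemize}
Each $W_r$ is a pointwise limit of win functions with rational parameters, obtained by approaching $\tau$ from below and the free margins from above. Suprema over $\mathcal R$ are therefore measurable. Outer probability is understood elsewhere when needed.

For binary components without margins, Schmitt and Martignon (2006) showed that lexicographic rules have VC dimension linear in $Q$. The next lemma adds horizons and margins, using the familiar representation of a lexicographic rule as a halfspace.

\begin{lemma}\label{lem:vc}
The win functions $W_r$ have VC dimension at most $KD$. The tie functions $U_r=\Ind{s_1=\dots=s_Q=0}$ have VC dimension at most $KQ$.
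\end{lemma}

\begin{proof}
Fix $N\ge Q$ pairs. For each pair and component, $|y_q\wedge\tau-y_q'\wedge\tau|$ is piecewise linear in $\tau$ with at most three pieces. Hence $(0,\tb]$ splits into at most $KQN^2$ intervals on which, for every $q$, the weak ordering of these $N$ values and zero is constant. On one such interval, the set of pairs with $s_q\ne0$ ranges over a fixed chain of at most $N+1$ sets. It is a single set if $q>k$. The sign of a nonzero $s_q$ does not depend on the rule.

Unions of one set from each of $Q$ chains have VC dimension at most $Q$. Indeed, if $Q+1$ points were shattered, two distinct singletons would be traces of the same chain. Thus the tie functions have at most $KQN^2(eN/Q)^Q$ traces.

On one interval there are at most $(N+1)^k$ possibilities for the array of all $s_q$. Given this array, $W_r=\Ind{\sum_j2^{-j}s_{\sigma(j)}>0}$ is the indicator of a homogeneous halfspace in $\mathbb R^Q$. Shattering by win functions therefore requires
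\[
2^N\le KQN^2(N+1)^k(eN/Q)^Q.
\]
Write $N=xD$ and suppose $x\ge1$. Using $k\log k\le D$, $k\log(2D/k)\le2D$ and $Q\log(eD/Q)\le D$, we obtain $x\le K(1+\log x)$. Hence $x\le K$. The same calculation with $k=0$ treats the tie functions.
\end{proof}

Let $\Psi(x)=x\sqrt{\log(e/x)}$, which is increasing and concave on $[0,1]$. Below, $\xi_i$ and $\xi_j'$ are independent standard normal variables.

\begin{lemma}\label{lem:first}
Let $\mathcal F$ be a class of functions from $\mathcal Y^2$ to $[-1,1]$ satisfying \eqref{eq:ent} with $V\le KD$. Let $\Lambda_1,\dots,\Lambda_m$ be signed measures on $\mathcal Y^2$. If $m^{-1}\sum_i\|\Lambda_i\|^2\le b^2$ and $\sup_fm^{-1}\sum_i(\Lambda_if)^2\le s^2\le b^2$, then
\begin{equation}\label{eq:local}
\Bigl\|\sup_{f\in\mathcal F}\Bigl|m^{-1/2}\sum_i\xi_i\Lambda_if\Bigr|\Bigr\|_2\le K\sqrt D\,b\,\Psi(s/b).
\end{equation}
If the $\Lambda_i$ are independent and random, then
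\begin{equation}\label{eq:global}
\E\sup_{f\in\mathcal F}\Bigl|\frac1m\sum_i(\Lambda_i-\E\Lambda_i)f\Bigr|^2\le\frac{KD}{m^2}\sum_i\E\|\Lambda_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\{\Lambda_i(f-f')\}^2\le\|\Lambda_i\|\int(f-f')^2d|\Lambda_i|$. Apply \eqref{eq:ent} to the measure proportional to $\sum_i\|\Lambda_i\|\,|\Lambda_i|$. In the normalized Euclidean distance, the vectors $(\Lambda_if)_i$ then have log covering number at most $KD\log(eb/\eta)$ at radius $\eta\le b$. The entropy integral up to radius $s$ gives \eqref{eq:local}. Symmetrization and the choice $s=b$ give \eqref{eq:global}.
\end{proof}

The following inequality is the main step. Write $\|\bm b\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:chaos}
There is a universal $K_*$ such that, for all finite collections $y_i,y'_j\in\mathcal Y$ and real matrices $\bm b$,
\[
\E\sup_r\Bigl|\sum_{i,j}b_{ij}\xi_i\xi_j'W_r(y_i,y_j')\Bigr|\le K_*\sqrt{QD}\,\|\bm b\|_F .
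\]
\end{lemma}

\begin{proof}
For a nonempty set $I$ of components, let $Z_I(\bm b)$ be the supremum above over rules that use only the components in $I$. Let $Q_I$ and $D_I$ be the corresponding values of $Q$ and $D$. Then $Z_I$ is a seminorm in $\bm b$, and $D_I+D_{I^c}\le D$.

\emph{Step 1: concentration.} We use the standard conditioning argument for Gaussian chaos. Let $B_r$ have entries $b_{ij}W_r(y_i,y_j')$, and put $V(\xi')=\sup_r|B_r\xi'|$, with $r$ ranging over the rules on $I$. Applying \eqref{eq:local} to each row gives $\E V^2\le KD\|\bm b\|_F^2$. Since $V$ is $\|\bm b\|_F$-Lipschitz, $\|V\|_p\le K(\sqrt D+\sqrt p)\|\bm b\|_F$. Given $\xi'$, $Z_I$ is $V(\xi')$-Lipschitz in $\xi$. Its conditional mean is Lipschitz in $\xi'$ with constant $\E\sup_r|B_r^\top\xi|\le K\sqrt D\|\bm b\|_F$. Applying Gaussian concentration twice gives
\[
\|Z_I(\bm b)-\E Z_I(\bm b)\|_p\le K(\sqrt{pD}+p)\|\bm b\|_F,\qquad p\ge1.
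\]
Consequently, for any family of at most $e^p$ pairs $(I,\bm b)$ with $\|\bm b\|_F\le t$,
\begin{equation}\label{eq:dev}
\E\max|Z_I(\bm b)-\E Z_I(\bm b)|\le K(\sqrt{pD}+p)\,t .
\end{equation}

\emph{Step 2: splitting the hierarchy.} We use induction on $Q$ and normalize $\|\bm b\|_F=1$. For $Q=1$ the VC dimension is bounded. Since $\|\sum b'_{ij}\xi_i\xi_j'\|_p\le Kp\|\bm b'\|_F$ for every $\bm b'$, sub-exponential chaining proves the claim.

Let $Q\ge2$. For a given rule, let $I$ contain its $\lceil Q/2\rceil$ highest components, and let $U$ indicate a tie on all of $I$. Then $W_r=(1-U)W'+UW''$, where $W'$ and $W''$ are win functions on $I$ and $I^c$. The full supremum is therefore at most
\begin{equation}\label{eq:split}
\max_I\sup_U\bigl[Z_I\{\bm b(1-U)\}+Z_{I^c}(\bm bU)\bigr],
\end{equation}
where products of matrices are entrywise.

\emph{Step 3: chaining the ties.} Put $\delta=1/40$. For each $I$ and $l\ge0$, cover the tie functions on $I$ at radius $\delta2^{-l}$ in the distance $\|\bm b(U-U')\|_F$, with centers in the class. By Lemma~\ref{lem:vc}, at most $\exp\{KQ(l+1)\}$ centers are needed. Let $U_l$ be a center nearest to $U$, and put $\Delta_l=U_l-U_{l-1}$. Then
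\[
\bm bU=\bm bU_0+\sum_{l\ge1}\bm b\Delta_l,\qquad\|\bm b\Delta_l\|_F\le3\delta2^{-l}.
\]
Thus \eqref{eq:split} is at most
\begin{equation}\label{eq:chain}
\max_{I,U_0}\bigl[Z_I\{\bm b(1-U_0)\}+Z_{I^c}(\bm bU_0)\bigr]+\sum_{l\ge1}\max_{I,\Delta_l}\bigl[Z_I(\bm b\Delta_l)+Z_{I^c}(\bm b\Delta_l)\bigr].
\end{equation}

The matrices $\bm b(1-U_0)$ and $\bm bU_0$ have disjoint supports, so their squared norms sum to one. Also $Q_I,Q_{I^c}\le2Q/3$. By the induction hypothesis and the Cauchy--Schwarz inequality, each bracket in the first maximum has mean at most
\[
K_*(Q_ID_I+Q_{I^c}D_{I^c})^{1/2}\le K_*\sqrt{2/3}\,\sqrt{QD}.
\]
Each bracket at level $l\ge1$ has mean at most
\[
3\delta2^{-l}K_*\bigl(\sqrt{Q_ID_I}+\sqrt{Q_{I^c}D_{I^c}}\bigr)\le3\delta2^{-l}K_*\sqrt{QD}.
\]
There are at most $2^Q$ choices of $I$, so the maximum at level $l\ge0$ has at most $\exp\{KQ(l+1)\}$ terms. By \eqref{eq:dev} and $Q\le D$, its mean exceeds the largest individual mean by at most $K(l+1)2^{-l}\sqrt{QD}$. The mean of \eqref{eq:chain} is therefore at most
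\[
\bigl\{(\sqrt{2/3}+3\delta)K_*+K\bigr\}\sqrt{QD}\le(0.9K_*+K)\sqrt{QD},
\]
where $K$ does not depend on $K_*$. Choosing $K_*\ge10K$, and large enough for $Q=1$, completes the induction.
\end{proof}

\begin{lemma}\label{lem:second}
Let $\bar\zeta$ and $\bar\zeta'$ be the means of two independent i.i.d.\ samples of mean-zero signed measures on $\mathcal Y$, of sizes $m$ and $m'$. Then
\[
\E\sup_r|\bH_r(\bar\zeta,\bar\zeta')|\le K\Bigl(\frac{QD\;\E\|\zeta\|^2\,\E\|\zeta'\|^2}{mm'}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Symmetrizing each sample in turn gives the bound
\[
K(mm')^{-1}\E\sup_r\Bigl|\sum_{i,j}\xi_i\xi'_j\langle\zeta_i,\zeta'_j\rangle_r\Bigr|.
\]
Given the measures, draw $y_i$ from $|\zeta_i|/\|\zeta_i\|$, and let $b_i$ be $\|\zeta_i\|$ times the sign of $\zeta_i$ at $y_i$. Zero measures may be omitted. Define $y'_j,b'_j$ likewise, with all draws independent. Then $\langle\zeta_i,\zeta'_j\rangle_r$ is the conditional mean of $b_ib'_jW_r(y_i,y'_j)$. Apply Jensen's inequality and Lemma~\ref{lem:chaos} with $b_{ij}=b_ib'_j$, for which $\|\bm b\|_F^2=\sum_i\|\zeta_i\|^2\sum_j\|\zeta_j'\|^2$.
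\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Corollary~\ref{cor:clt} and Proposition~\ref{prop:ctw}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\PP_{al}$ be the average over half $l\in\{1,2\}$ of arm $a$, and let $\wh\nu_{al}$ be fitted on the other half. Put
\[
\zeta_{al}=\wh\nu_{al}-P_a\wh\nu_{al}+\gamma_a,\qquad \bar\zeta_a=\tfrac12\textstyle\sum_l\PP_{al}\zeta_{al}.
\]
Averaging (A4) over the two halves gives
\begin{equation}\label{eq:Fexp}
\|\wh F_a-F_a-\bar\zeta_a\|_*=o_p(n^{-1/2}).
\end{equation}
Both $\|\wh F_a\|$ and $\|\bar\zeta_a\|$ are $O_p(1)$, and $|\langle\mu,\mu'\rangle_r|\le\min(\|\mu\|_*\|\mu'\|,\|\mu\|\|\mu'\|_*)$. By bilinearity, uniformly in $r$,
\[
\wh\bpi(r)-\bpi(r)=\bH_r(\bar\zeta_1,F_0)+\bH_r(F_1,\bar\zeta_0)+\bH_r(\bar\zeta_1,\bar\zeta_0)+o_p(n^{-1/2}).
\]

The third term is the average of the four terms $\bH_r(\PP_{1l}\zeta_{1l},\PP_{0l'}\zeta_{0l'})$. For each of them, condition on its two training halves. Lemma~\ref{lem:second} then applies with bounded second moments, and gives $O_p(\sqrt{QD}/n)$ uniformly in $r$.

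The first term differs from the arm-1 average of $\bpsi_{1,r}$ by
\[
\tfrac12\textstyle\sum_l(\PP_{1l}-P_1)\bH_r(\wh\nu_{1l}-\nu_1^*,F_0).
\]
For each $l$, condition on the training half and symmetrize. Apply \eqref{eq:local} to each coordinate with $b=8/g$ and $s^2=\PP_{1l}\|\wh\nu_{1l}-\nu_1^*\|_*^2$. Concavity of $\Psi$ and (A3) give the uniform bound $O_p\{\sqrt{D/n}\,\Psi(\epsilon_n)\}$. The second term is treated in the same way.

(ii) Lemma~\ref{lem:id} gives $P_a\nu_a^*=F_a$ and $P_a\|\phi_a\|^2\le18/g$. Hence $\Rem(r)=\bH_r(\wh F_1-F_1,\wh F_0-F_0)$ exactly, and Lemma~\ref{lem:second} proves the first bound. By \eqref{eq:global}, the linear terms have expected supremum at most $K\sqrt{D/(mg)}$. When $D\le mg$, this also bounds the remainder, since $Q\le D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Each coordinate of the class $\{\bpsi_{a,r}\}$ has the square-integrable envelope $\|\phi_a\|$. The covering argument in Lemma~\ref{lem:first} gives polynomial uniform covering numbers relative to this envelope. The class is therefore Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2). Theorem~\ref{thm:main}(i) and independence of the arms give the weak limit. On the stated sets of rules, the three transformations have bounded second derivatives near $\bpi(r)$, so the delta method applies uniformly.
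\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ctw}]
There are finitely many orders, so fix one. Let $h_\tau(\vartheta)$ be the CTW win kernel, $\mathbb U$ the average over pairs, and $P=P_1\times P_0$. Fang and Li (2026a, Web Appendix A2) show that $Ph_\tau(\vartheta)=\pi_t$. As a function of $\tau$, the kernel is a finite sum of products of bounded monotone functions. It therefore has polynomial uniform covering numbers. Symmetrization and sub-exponential chaining show that its degenerate Hoeffding term is $O_p(n^{-1})$ uniformly in $\tau$.

The kernel is bounded, and the relative errors of $\wh\vartheta$ are uniformly $O_p(n^{-1/2})$. Expanding \eqref{eq:ctw} gives
\[
h_\tau(\wh\vartheta)=h_\tau(\vartheta)+\dot h_\tau[\wh\vartheta-\vartheta]+O_p(n^{-1})
\]
uniformly, where the linear maps $\dot h_\tau$ are uniformly bounded in supremum norm. If $f$ is bounded and continuous in time, then $\dot h_\tau[f]$ is bounded and almost surely continuous at each fixed $\tau$. Compactness of $[0,\tb]$ gives finite $L_1(P)$ bracketing numbers, so $\sup_\tau|(\mathbb U-P)\dot h_\tau[f]|=o_p(1)$. By tightness, $\sqrt n(\wh\vartheta-\vartheta)$ lies with high probability arbitrarily close to a finite set of such $f$. Hence
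\[
\mathbb U\dot h_\tau[\wh\vartheta-\vartheta]=P\dot h_\tau[\wh\vartheta-\vartheta]+o_p(n^{-1/2})
\]
uniformly. Substituting the linear expansion of $\wh\vartheta$ gives the nuisance correction. Losses are symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:band}}

We follow the discretization and smooth-maximum approach of Chernozhukov, Chetverikov and Kato (2016), working on the scale $\sqrt D$. Constants here may depend on the bounds in the assumptions.

\begin{proof}
Put $f_i(r)=(n/n_{A_i})\bm c^\top\bpsi_{A_i,r}(O_i)$. These processes are independent and centered, and $f_i(r)=\Lambda_iW_r$ for signed measures with $\|\Lambda_i\|\le K$. Define
\[
\wt S_n=\sup_r\Bigl|n^{-1/2}\sum_if_i(r)\Bigr|,\qquad \wt S_n^*=\sup_r\Bigl|n^{-1/2}\sum_i\xi_if_i(r)\Bigr|.
\]

\emph{Step 1: removing estimated quantities.} Since $Q=o(n)$ and $\epsilon_n\to0$, Theorem~\ref{thm:main} gives $S_n=\wt S_n+o_p(\sqrt D)$. For a treated individual, write $\phi_i=\phi_1(O_i)$. Then
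\[
\wh\bpsi_{i,r}-\bpsi_{1,r}(O_i)=\bH_r(\wh\phi_i-\phi_i,\wh F_0)+\bH_r(\phi_i,\wh F_0-F_0).
\]
By (A3) and the assumption on $\wh\gamma_i$, $\wh\phi_i-\phi_i$ equals minus the centered sample mean of $\nu_1^*$, up to terms whose average squared $\|\cdot\|_*$ norm is $o_p(1)$. Apply \eqref{eq:global} to that sample mean, given the control arm. For the second term, use \eqref{eq:Fexp} and apply \eqref{eq:global} to each control half, given its training half and the treated arm. Controls are symmetric. We obtain
\[
n^{-1}\sum_i\sup_r|\wh\bpsi_{i,r}-\bpsi_{A_i,r}(O_i)|^2=o_p(1)+O_p(D/n)=o_p(1).
\]
Inequality \eqref{eq:local} now gives $S_n^*=\wt S_n^*+o_p(\sqrt D)$.

\emph{Step 2: discretization.} Fix $\delta\in(0,1)$. Take a nonrandom $\delta$-net of the win functions in $L_2(n^{-1}\sum_i\E|\Lambda_i|)$. Its size $p$ satisfies $\log(2p)\le K_\delta D$. For rules $r,r'$ within distance $\delta$,
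\[
n^{-1}\sum_i\{f_i(r)-f_i(r')\}^2\le Kn^{-1}\sum_i\int|W_r-W_{r'}|\,d|\Lambda_i|\le K\delta^2+R_n .
\]
Here $R_n\ge0$ does not depend on $r,r'$, and $\E R_n\to0$ by \eqref{eq:global} for the class $\{|W_r-W_{r'}|\}$. Apply \eqref{eq:local} to these differences $W_r-W_{r'}$, with symmetrization for $\wt S_n$. Restricting $\wt S_n$ or $\wt S^*_n$ to the net changes it in $L_1$ by at most $\sqrt D\{K\Psi(\delta)+o(1)\}$.

\emph{Step 3: comparison on the net.} Let $h$ be bounded with three bounded derivatives, and put $t=K_\delta\sqrt D/\delta$. For $x\in\mathbb R^p$, define
\[
\Phi(x)=h\Bigl\{\frac1{t\sqrt D}\log\sum_{j=1}^p(e^{tx_j}+e^{-tx_j})\Bigr\}.
\]
The argument of $h$ is within $\delta$ of $\|x\|_\infty/\sqrt D$. In directions of supremum norm one, the second and third derivatives of $\Phi$ are bounded by $K_{\delta,h}$ and $K_{\delta,h}\sqrt D$. The vectors $f_i$ and $\xi_if_i$ have equal means and covariances. Replacing them one at a time and using Taylor's formula gives
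\[
\Bigl|\E\Phi\Bigl(n^{-1/2}\sum_if_i\Bigr)-\E\Phi\Bigl(n^{-1/2}\sum_i\xi_if_i\Bigr)\Bigr|\le K_{\delta,h}\sqrt{D/n}.
\]
Since $\E\xi_i=0$, changing one observation changes $\E_\xi\Phi(n^{-1/2}\sum_i\xi_if_i)$ by at most $K_{\delta,h}/n$. By the Efron--Stein inequality, this conditional mean has variance $O(1/n)$. Letting $n\to\infty$ and then $\delta\to0$ shows that
\[
\E_\xi h(S_n^*/\sqrt D)-\E h(S_n/\sqrt D)\to0\quad\text{in probability}.
\]

\emph{Step 4: quantiles.} By \eqref{eq:global}, $S_n/\sqrt D$ is tight. Along any subsequence on which it has a weak limit, the conditional law of $S_n^*/\sqrt D$ has the same limit in probability. Thus $\wh z/\sqrt D$ lies within $o_p(1)$ of the interval of $(1-\alpha)$ quantiles of that limit. This gives $\wh z=O_p(\sqrt D)$, and the portmanteau theorem gives both inequalities. In the setting of Corollary~\ref{cor:clt}, the limit is the supremum norm of a nonzero tight centered Gaussian process. Its distribution function is continuous (Tsirelson, 1975), so the coverage tends to $1-\alpha$ with $\eta=0$.
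\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Rescale time so that $\tb=1$. We first construct rules that select a set of treated outcomes and a set of control outcomes separately.

\begin{lemma}\label{lem:construct}
For $Q\ge6$, there are integers $cD\le N_1\le D$ and $cQ\le N_0\le Q$, and points $y^a(x,s)\in(1/4,1]^Q$ indexed by $x\le N_a$ and $s=\pm1$, with the following property. For every $\bm\alpha\in\{\pm1\}^{N_1}$ and $\bm\beta\in\{\pm1\}^{N_0}$, some rule $r(\bm\alpha,\bm\beta)$ satisfies
\[
W_{r(\bm\alpha,\bm\beta)}\{y^1(x,s),y^0(x',s')\}=1-\Ind{s=\alpha_x}\Ind{s'=\beta_{x'}} .
\]
\end{lemma}

\begin{proof}
Take $\tau=1$. Unspecified coordinates equal one, unspecified margins equal zero, and unused components are ranked last.

Let $N_0=\lfloor Q/4\rfloor$, and label $2N_0$ components by the pairs $(x',s')$. Each control point has time $1/2$ on its own component. Begin the rule with the components $(x',-\beta_{x'})$. The treated point wins on these if $s'\ne\beta_{x'}$, and the pair is tied on all of them otherwise. It remains to use at most $Q/2$ further components to produce a loss when $s=\alpha_x$ and a win otherwise. We give two constructions and take the one with larger $N_1$.

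\emph{Without margins.} Let $N_1=\lfloor(Q-2)/4\rfloor$. Give each treated point its own component, with time $1/2$. Add one component on which every control has time $1/2$. Continue the rule with the components $(x,\alpha_x)$, followed by the added component.

\emph{With margins, for $k\ge8$.} Let $p=2^\ell$ be the largest power of two with $p^2\le k/2$. Index $p^2$ components with free margins by $(u,v)\in\mathbb F_p^2$, and choose the $2N_0$ components above among the others. Fix a bijection $\chi:\mathbb F_p\to\{\pm1\}^\ell$. Take $J=p^2/2$ blocks with slopes $t_j\in\mathbb F_p$, each slope being used $p/2$ times. Let $x=(j,i)$ with $j\le J$ and $i\le\ell$, so that $N_1=J\ell$ lies between $ck\log k$ and $k\log k$. Put $d_j=(J+1-j)/(4J)$. On component $(u,v)$, every control has time $2/3$, and the treated point $(x,s)$ has time
\[
2/3-s\,\chi_i(u+vt_j)\,d_j .
\]
Given $\bm\alpha$, the components satisfying $\chi(u+vt_j)=(\alpha_{(j,i)})_{i\le\ell}$ form a line in $\mathbb F_p^2$. Any $b$ blocks include at least $d=\lceil2b/p\rceil\le p$ distinct slopes. Their lines cover at least $dp-d(d-1)/2\ge dp/2\ge b$ points. By Hall's marriage theorem, we can choose distinct components $q_1,\dots,q_J$, one from each line.

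Continue the rule with $q_1,\dots,q_J$, giving $q_j$ the margin $(d_j+d_{j+1})/2$. A treated point in block $j$ is tied on $q_1,\dots,q_{j-1}$. Its comparison is decided on $q_j$ with sign $-s\alpha_x$, as required.
\end{proof}

For $\bm\theta\in\{\pm1\}^{N_1}$, generate a treated outcome $y^1(x,s)$ by drawing $x$ uniformly and taking $s=\theta_x$ with probability $(1+\delta_1)/2$. Define the control law from $\bm\theta'$ and $\delta_0$ in the same way, with $\delta_a\le1/2$. Write $\bm\alpha\cdot\bm\theta$ for the inner product divided by the dimension. Then
\begin{equation}\label{eq:pi}
\pi_t\{r(\bm\alpha,\bm\beta)\}=1-\tfrac14(1+\delta_1\,\bm\alpha\cdot\bm\theta)(1+\delta_0\,\bm\beta\cdot\bm\theta').
\end{equation}
A censored record carries no information. A record is uncensored with probability $1/w\in[g,2g]$, where $w=\lfloor1/g\rfloor$. The two possible laws of one sign $s$ have Kullback--Leibler divergence at most $4\delta_a^2$. Adding small independent noise to the event times changes none of the comparisons, so the argument also covers continuous event times.

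\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $\delta_0=0$ and $\delta_1=\min\{1/2,\sqrt{N_1/(16mg)}\}$. Changing one coordinate of $\bm\theta$ changes the law of the sample by at most $8mg\delta_1^2/N_1\le1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation distance. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\bm\theta$ has worst-case expected Hamming error at least $N_1/4$. By \eqref{eq:pi}, parameters at Hamming distance $d$ give functions $\pi_t$ at supremum distance at least $\delta_1d/(2N_1)$. Estimating $\bm\theta$ by the function nearest to $\wh\pi_t$ shows that the risk is at least $\delta_1/16$.

(ii) \emph{Step 1: bounding the cell sizes.} Give each individual in arm $a$ a label $(x,z)$, uniform on $\{1,\dots,N_a\}\times\{1,\dots,w\}$, with $z=1$ meaning uncensored. Each label has expected count $\mu_a=m/(wN_a)\ge\log m$. Let $\mathcal E_a$ be the event that all counts are at most $6\mu_a$. The hypothesis forces $\log m\ge1$, so there are at most $m$ labels. Chernoff's bound gives $\Pr(\mathcal E_a)\ge1-m2^{-6\mu_a}\ge1/2$.

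We condition on $\mathcal E_1\cap\mathcal E_0$, which has probability at least $1/4$. Each $\mathcal E_a$ is invariant under permutations of the label values. Each individual record therefore keeps its marginal law, and the functions $\bpsi_{a,r}$ still have mean zero.

Set $\delta_a=(48\mu_a)^{-1/2}$, so that $\delta_1\delta_0\ge c\sqrt{QD}/(mg)$. Given the labels, let $p_+$ and $p_-$ be the two possible laws of the uncensored signs in a cell $x$. Their Kullback--Leibler divergence is at most $1/2$, and so is their total variation distance. The probability law $\bar p$ proportional to $\min(p_+,p_-)$ therefore satisfies $\bar p\le2p_\pm$.

\emph{Step 2: coupling.} Draw $\bm\theta$ and $\bm\alpha$ uniformly, independently of each other and of the labels. For each $u=\pm1$, construct a treated sample $\bm O^u$, independently across cells. Draw the signs in cell $x$ from
\[
\bar p\quad\text{if }\theta_x\ne u\alpha_x,\qquad\qquad 2p_{\theta_x}-\bar p\quad\text{if }\theta_x=u\alpha_x .
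\]
Averaging over $\bm\alpha$ shows that, given $\bm\theta$, the sample $\bm O^u$ has the conditioned law with parameter $\bm\theta$. Averaging over $\bm\theta$ shows that, given $\bm\alpha$, it has the conditioned law with parameter $u\bm\alpha$. Independently construct $\bm\theta'$, $\bm\beta$, and control samples $\wt{\bm O}^{v}$, $v=\pm1$, in the same way.

\emph{Step 3: two expansions of one contrast.} Consider
\[
\Gamma=\sum_{u,v,u',v'=\pm1}uvu'v'\;\wh\pi_t\{r(u'\bm\alpha,v'\bm\beta);\,\bm O^u,\wt{\bm O}^{v}\}.
\]
First apply \eqref{eq:rem} with $(\bm\theta,\bm\theta')$ as the true parameter. The estimand and the treated linear term do not depend on $v$, and the control linear term does not depend on $u$. These terms cancel, so $\Gamma$ is a signed sum of sixteen remainders.

Next apply \eqref{eq:rem} to $(\bm O^u,\wt{\bm O}^{v})$ with $(u\bm\alpha,v\bm\beta)$ as the true parameter. By \eqref{eq:pi}, the estimands contribute $-4\delta_1\delta_0$. The linear terms contribute a variable $L$ with $\E(L\mid\bm\alpha,\bm\beta)=0$. Comparing the two expansions gives
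\begin{equation}\label{eq:eight}
|4\delta_1\delta_0-L|\le4\sum_{j=1}^8R_j .
\end{equation}
Here $R_1,\dots,R_8$ are the values of $\sup_r|\Rem(r)|$ for the four data sets under the two choices of true parameter. By Step 2, each $R_j$ is distributed as this supremum under a mixture of laws in $\mathcal P$, conditioned on $\mathcal E_1\cap\mathcal E_0$. Hence $\E R_j\le4\sup_{\mathcal P}\E\sup_r|\Rem(r)|$. Taking expectations in \eqref{eq:eight} yields
\[
\sup_{\mathcal P}\E\sup_r|\Rem(r)|\ge\delta_1\delta_0/32,
\]
which proves (ii).

(iii) Pass to a subsequence on which $QD\ge\eta m$ for some $\eta>0$. For $Q'\le Q$, put $k'=\min(k,Q')$ and $D'=Q'+k'\log k'$. Choose the smallest $Q'$ with $Q'D'\ge\eta m$. Then $Q'\to\infty$ and $Q'D'=O(m)$, so $D'\log m\le mg$ for large $m$. Apply the construction in (ii) to the first $Q'$ components, with no events on the others. This gives $\delta_1\delta_0\ge c'/\sqrt m$ for some $c'>0$.

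Bounded second moments and $\Pr(\mathcal E_1\cap\mathcal E_0)\ge1/4$ imply $\E L^2=O(1/m)$. By Cantelli's inequality,
\[
\Pr(L<2\delta_1\delta_0)\ge\frac{4\delta_1^2\delta_0^2}{4\delta_1^2\delta_0^2+\E L^2}\ge c''>0 .
\]
By \eqref{eq:eight}, some $R_j$ exceeds $\delta_1\delta_0/16$ with probability at least $c''/8$. Removing the conditioning, some law in $\mathcal P$ satisfies
\[
\Pr\Bigl\{\sqrt m\sup_r|\Rem(r)|\ge c'/16\Bigr\}\ge c''/32 .\qedhere
\]
\end{proof}

\end{document}
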